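\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\begin{document}

\title{Vicious Walkers with Finite Foresight, the Semicircle Law, \\
and Nonlinear Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $n$ Brownian particles on a line that are conditioned not to
collide during the next $T$ units of time, the condition being renewed at
intervals $\Delta\le T$. For $\Delta=T$ this iterates a kernel of Katori and
Tanemura which produces the Gaussian orthogonal ensemble in one step and
violates the Chapman-Kolmogorov equation. When all particles start from the
origin and $n\to\infty$, we prove that their rescaled empirical distribution
at time $t$ tends to the semicircle law if and only if $t=o(n^2T)$. The radius
is determined throughout this range. For $T\ll t\ll n^2T$ it is asymptotic to
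$(8n^2\theta t)^{1/4}$, where $\theta=2T-\Delta$. For $t\gg n^2T$ the limit is
Gaussian. On the crossover scale, where $\theta$ has a positive finite limit,
lengths are of order $n$ and times of order $n^2$, we prove a hydrodynamic
limit for all initial data that converge in the quadratic Wasserstein
distance. The limit is a local nonlinear diffusion equation, whose pressure is
explicit and depends on $T$ and $\Delta$ only through $\theta$.\\
PACS numbers: 05.40.-a, 02.50.Ey, 02.10.Yn
\end{abstract}

\maketitle

Vicious walkers are random walkers that are forbidden to meet \cite{Fis84}.
Katori and Tanemura \cite{KT1} showed that, in the diffusion limit, their
positions depend on how long the prohibition is going to last. If it ends at
the time of observation, walkers released from the origin are distributed as
the eigenvalues of the Gaussian orthogonal ensemble (GOE). If it never ends,
they perform Dyson's Brownian motion \cite{Dys62}, feel a long-range Coulomb
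force, and follow the Gaussian unitary ensemble (GUE). A footnote in
\cite{KT1} points out that the first of these two kernels does not satisfy the
Chapman-Kolmogorov equation. Applying it twice is thus different from applying
it once for twice as long.

In this Letter we ask what happens when it is applied again and again. More
generally, how far ahead must $n$ walkers look in order to keep the
semicircular shape of a random matrix spectrum until time $t$? The answer is
that a foresight much larger than $t/n^2$ is necessary and sufficient. Once
$t$ is large compared with the foresight, however, the semicircle spreads like
$t^{1/4}$ instead of $t^{1/2}$. We also describe how it finally melts into a
Gaussian. The melting is governed by a local diffusion equation, in which an
exactly computable pressure takes the place of the Coulomb force.

Before the first renewal of the condition the process is well understood
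through a two-matrix model \cite{KT2,KT3}. The renewed process was introduced
by Arista, Remenik and Sep\'ulveda \cite{ARS}, as an approximation to what
they call myopic non-intersection. They keep $n$ fixed and study the effect of
a strong periodic potential. As far as we know, its behavior for large $n$ has
not been studied. Nonlinear diffusion equations have been derived in one
dimension for Brownian particles with finite-range pair potentials
\cite{Var91}, for hard rods \cite{GNP}, and for deterministic particles with
convex pair repulsion \cite{MS26}. Convexity on ordered configurations, which
we also exploit, is central to \cite{BO,MS26}. These results do not cover the
present force, which is a many-body force of unbounded range and oscillates on
the microscopic time scale. We handle it by coupling the walkers with
explicitly solvable ensembles of paths.

Let $n\ge2$, $W=\{x\in\mathbb{R}^n:x_1<\cdots<x_n\}$ and
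$h(x)=\prod_{j<k}(x_k-x_j)$, and let $B$ be a standard Brownian motion in
$\mathbb{R}^n$. Brownian motion killed on leaving $W$ has the symmetric
transition density
$f(r;y|x)=\det[(2\pi r)^{-1/2}e^{-(x_j-y_k)^2/2r}]$. We put
\[
Q_r\varphi(x)=\int_W f(r;y|x)\varphi(y)\,dy,\qquad
\N(r,x)=Q_r1(x),\qquad q(r,x)=\nabla\log\N(r,x),
\]
with $Q_0$ the identity. Fix $0<\Delta\le T$. During $[k\Delta,(k+1)\Delta]$,
$k=0,1,\dots$, let $X$ move as a Brownian motion started from $X(k\Delta)$ and
conditioned to stay in $W$ until time $k\Delta+T$. The chain $X(k\Delta)$ has
the kernel $f(\Delta;y|x)\N(T-\Delta,y)/\N(T,x)$, which is Eq.~(4) of
\cite{KT1}, and $\Delta=T$ is their case (A). Equivalently,
\begin{equation}
dX(t)=q(\tau(t),X(t))\,dt+dB(t),\qquad
\tau(t)=T-(t-k\Delta)\quad\mbox{for } k\Delta\le t<(k+1)\Delta .
\label{sde}
\end{equation}
The time average of the foresight $\tau(t)$ is $\theta/2$, where
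$\theta=2T-\Delta$. Starting points in the closure $\overline W$, such as the
origin, are defined by continuity, as justified after (\ref{mon}) below.

We write $\mu[x]$ for the empirical distribution of $x_1,\dots,x_n$, and $d_2$
for the quadratic Wasserstein distance, that is, the $L^2(0,1)$ distance
between quantile functions. The notation $\mu_n\Rightarrow\mu$ means
$\E\,d_2(\mu_n,\mu)^2\to0$ as $n\to\infty$. The parameters $T$ and $\Delta$
may depend on $n$, and so may $t>0$ in Theorems 1 and 3. There are three
cases.

\medskip
{\it Case} (I) $t\ll n^2T$.
Let $g(y)\propto h(y)^2e^{-|y|^2/2}$ be the probability density on $W$ of the
ordered GUE eigenvalues, and let $\gamma=\int_W y\,g(y)\,dy$. Let
$\mu_{\rm sc}$ be the semicircle law on $[-2,2]$. Define $v(t)$ by
\begin{equation}
\dot v=\frac{\tau(t)}{v+\sqrt{v^2+\tau(t)^2}},\qquad v(0)=0 .
\label{ode}
\end{equation}

\noindent{\bf Theorem 1.} {\it Let $X(0)=0$. For all $n$, $T$, $\Delta$
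and $t$,
\begin{equation}
\E\,\bigl|X(t)-\sqrt{v(t)}\,\gamma\bigr|^2\le\frac{17}{8}\,nt,\qquad
\bigl|v(t)-\sqrt{\theta t/2}\bigr|\le T .
\label{main1}
\end{equation}
If $n\to\infty$ and $t=o(n^2T)$, then
$\mu[X(t)/\sqrt{nv(t)}]\Rightarrow\mu_{\rm sc}$.}
\medskip

The radius of the semicircle is $2\sqrt{nv(t)}$, which is asymptotic to
$(8n^2\theta t)^{1/4}$ when $t\gg T$. Equation (\ref{ode}) is solved by
observing that $v+\sqrt{v^2+\tau^2}$ is constant between renewals. For
$t\le\Delta$ this gives the known value $v=t(2T-t)/2T$ \cite{KT2,KT3}. For the
iterated GOE kernel, $\Delta=T$, the numbers $c_k=2v(kT)/T$ obey
\[
c_{k+1}-1/c_{k+1}=c_k,\qquad c_0=0,\quad c_1=1,\quad c_2=(1+\sqrt5)/2 .
\]
A single step of length $2T$ would give $2$ in place of $c_2$. For large $n$,
the failure of the Chapman-Kolmogorov equation thus replaces $2$ by the golden
ratio.

\medskip
{\it Case} (II) $t$ of order $n^2T$.
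Define a function $P(\rho)$ through a parameter $z>0$ by
\begin{equation}
P=\Pi(z)\equiv\frac1{2\pi}\int_0^\infty
\log\Bigl(1+\frac{4z^2}{\kappa^2}e^{-\theta\kappa^2}\Bigr)d\kappa,\qquad
\rho=z\Pi'(z)=\frac1\pi\int_0^\infty
\frac{4z^2\,d\kappa}{4z^2+\kappa^2e^{\theta\kappa^2}} .
\label{eos}
\end{equation}
Both expressions are smooth increasing bijections of $(0,\infty)$. Measuring
$\kappa$ in units of $z$ for small $z$, and of $\sqrt{\log z}$ for large $z$,
we find
\begin{equation}
P\sim\rho\sim z\quad(\rho\to0),\qquad
P\sim\frac{\pi^2\theta}{3}\rho^3,\quad
\log z\sim\frac{\pi^2\theta}{2}\rho^2\quad(\rho\to\infty).
\label{asym}
\end{equation}
The macroscopic equation will be
\begin{equation}
\partial_t\rho=\tfrac12\,\partial_x^2P(\rho).
\label{pde}
\end{equation}
By its solution we mean the gradient flow solution, which we now recall. Let
$U(\rho)=\rho\log z-P(\rho)$, so that $U'=\log z$ and $\rho U'-U=P$. Then $U$
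is convex, $sU(1/s)$ is convex and decreasing, and $U$ behaves like
$\rho\log\rho$ at zero and like a multiple of $\rho^3$ at infinity. The theory
of \cite{AGS} (Chap.~4 and Theorem 11.2.5) therefore applies. For any
probability measure $\rho_0$ with finite second moment and any $\delta>0$, the
scheme of Jordan, Kinderlehrer and Otto \cite{JKO},
\begin{equation}
\rho^{(0)}=\rho_0,\qquad
\rho^{(i)}=\mathop{\rm argmin}_\rho\Bigl\{\int U(\rho)\,dx
+\delta^{-1}d_2(\rho,\rho^{(i-1)})^2\Bigr\},
\label{jko}
\end{equation}
is well defined. As $\delta\to0$, $\rho^{(\lceil t/\delta\rceil)}$ converges
in $d_2$, uniformly for bounded $t\ge0$, to a continuous curve $\rho_t$. This
curve is the gradient flow, and it satisfies (\ref{pde}) in the sense of
distributions.

\medskip
\noindent{\bf Theorem 2.} {\it Let $n\to\infty$ with
$2T-\Delta\to\theta\in(0,\infty)$. Let $X(0)\in\overline W$ be deterministic,
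with $d_2(\mu[X(0)/n],\rho_0)\to0$ for a probability measure $\rho_0$ with
finite second moment. Then, for every fixed $t>0$,
\[
\mu[X(n^2t)/n]\Rightarrow\rho_t ,
\]
where $\rho_t$ is the solution of (\ref{pde}) with the pressure (\ref{eos}).}
\medskip

At high density (\ref{pde}) reduces to the porous medium equation
$\partial_t\rho=(\pi^2\theta/6)\partial_x^2\rho^3$. Its point-source solution
happens to be a semicircle, of radius $(8\theta t)^{1/4}$. This agrees with
Theorem 1 and explains how the semicircle can survive without a long-range
force.

\medskip
{\it Case} (III) $t\gg n^2T$.
Here the conditioning no longer affects the profile, and this completes the
picture.

\medskip
\noindent{\bf Theorem 3.} {\it Let $X(0)=0$ and $n\to\infty$. If
$t/(n^2T)\to\infty$, then $\mu[X(t)/\sqrt t]$ tends to the standard Gaussian
law in the sense of $\Rightarrow$. Moreover, there are constants $L_n>0$ with
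$\mu[X(t)/L_n]\Rightarrow\mu_{\rm sc}$ if and only if $t=o(n^2T)$.}
\medskip

The proofs use three standard facts. Let $\varphi$ be bounded, positive and
log-concave on $W$. By the {\it $\varphi$-process} of duration $\tau$ we mean
Brownian motion on $[0,\tau]$, reweighted by the value of $\varphi$ at the end
point if the path stays in $W$, and by zero otherwise. Its drift at time $r$
is $\nabla\log Q_{\tau-r}\varphi$.

First, marginals of log-concave functions are log-concave \cite{Pre73}.
Applying this to time discretizations of the path, we see that $Q_r\varphi$ is
log-concave. In particular,
\begin{equation}
\langle x-y,\,q(r,x)-q(r,y)\rangle\le0\qquad(x,y\in W).
\label{mon}
\end{equation}
Hence all our stochastic equations have pathwise unique strong solutions, and
the distance between two solutions of (\ref{sde}) driven by the same $B$ never
increases. So $X$ is a 1-Lipschitz function of $X(0)$ and extends to starting
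points in $\overline W$. It is enough to prove our estimates for $X(0)\in W$.

Second, $W+\overline W\subset W$, and therefore
\begin{equation}
\N(r,x+w)\ge\N(r,x),\qquad\langle w,q(r,x)\rangle\ge0
\qquad(x\in W,\ w\in\overline W).
\label{cone}
\end{equation}

Third, suppose that $V(r)=x+B(r)+\int_0^r\alpha$ stays in $W$ on $[0,\tau]$,
where $\alpha$ is adapted and $\E\int_0^\tau|\alpha|^2<\infty$. Then
\begin{equation}
\log Q_\tau\varphi(x)\ge
\E\Bigl[\log\varphi(V(\tau))-\frac12\int_0^\tau|\alpha_r|^2dr\Bigr],
\label{var}
\end{equation}
and the $\varphi$-process is such a process and attains equality. This is the
Gibbs variational principle combined with F\"ollmer's entropy formula
\cite{Leh13}: the relative entropy of $V$ with respect to Brownian motion is
at most $\frac12\E\int|\alpha|^2$, with equality for the $\varphi$-process.

\medskip
{\it Proof of Theorem 1.}
The main point is a pointwise bound on the force. We claim that for all
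$\tau,v>0$ and $x\in W$, with $S=v+\sqrt{v^2+\tau^2}$,
\begin{equation}
\Bigl\langle x-\sqrt v\,\gamma,\;
q(\tau,x)-\frac{\tau}{2S\sqrt v}\,\gamma\Bigr\rangle\le\frac{9}{16}\,n .
\label{key}
\end{equation}
To prove it we compare the walkers with nonintersecting bridges of length
$2S$, whose mean velocity vanishes at time $S$.

Let $Z(\zeta)$, $\zeta\in\mathbb{R}$, be Dyson's stationary process
\cite{Dys62,AGZ}, the diffusion in $W$ with drift
$\beta(y)=\frac12\nabla\log g(y)=\nabla\log h(y)-y/2$. It is reversible, so
its generator $\mathcal L$ is self-adjoint and nonpositive on $L^2(g)$. Since
$g$ vanishes quadratically on the walls, $\beta\in L^2(g)$. The stochastic
equation then shows that the coordinates $y_j$ lie in the domain of
$\mathcal L$, with $\mathcal Ly_j=\beta_j$. Integration by parts gives
$\E\beta(Z)=0$ and $\E\langle Z,\beta(Z)\rangle=-n/2$.

Put $s=S-\tau>0$. For $s\le r\le S$ let
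\[
\sigma_r=\frac{r(2S-r)}{2S},\qquad\zeta_r=\log\frac r{2S-r},\qquad
Y(r)=\sqrt{\sigma_r}\,Z(\zeta_r).
\]
Since $\dot\zeta_r=1/\sigma_r$, the process $Y$ is a standard Brownian motion
with the drift
\[
\alpha_r=\frac{\dot\sigma_r}{2\sqrt{\sigma_r}}Z(\zeta_r)
+\frac{\beta(Z(\zeta_r))}{\sqrt{\sigma_r}}
=\nabla\log h(Y(r))-\frac{Y(r)}{2S-r}.
\]
For $\varphi(y)=h(y)e^{-|y|^2/2S}$ we have
$Q_{S-r}\varphi(y)\propto h(y)e^{-|y|^2/2(2S-r)}$, so $Y$ is the
$\varphi$-process on $[s,S]$. From $\sigma_s=v$, $\dot\sigma_s=\tau/S$ and
$\dot\sigma_S=0$ we obtain
\begin{equation}
\E Y(s)=\sqrt v\,\gamma,\qquad
\E\alpha_s=\frac\tau{2S\sqrt v}\,\gamma,\qquad\E\alpha_S=0 .
\label{means}
\end{equation}

Let $V$ start from $x$ at time $s$, with the drift $q_r=q(S-r,V(r))$ and the
same noise as $Y$. Condition on $Y(s)=y$. Since $W$ is convex, we may apply
(\ref{var}) to $Y+\epsilon(V-Y)$ with the weight $\varphi$, and to
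$V+\epsilon(Y-V)$ with the weight $1$. Both inequalities are equalities at
$\epsilon=0$, and their right derivatives there give, for almost every $y$,
\begin{align*}
\langle\alpha_s,x-y\rangle&\ge\E_y\Bigl[\langle\alpha_S,V(S)-Y(S)\rangle
-\int_s^S\langle\alpha_r,q_r-\alpha_r\rangle\,dr\Bigr],\\
\langle q_s,y-x\rangle&\ge\E_y\int_s^S\langle q_r,q_r-\alpha_r\rangle\,dr .
\end{align*}
Here the term $\log\varphi$ is differentiated by monotone convergence. Its
difference quotients are monotone by concavity, and they are integrable
because $h((1-\epsilon)Y+\epsilon V)\ge h((1-\epsilon)Y)$.

Add the two inequalities, substitute
$V(S)-Y(S)=x-y+\int_s^S(q_r-\alpha_r)\,dr$, and average over $y$. With
$M_r=\E[\alpha_S|Y(r)]$, the Markov property yields
\[
\E\langle x-Y(s),\,q_s-\alpha_s+\alpha_S\rangle
\le-\E\int_s^S\bigl(|q_r-\alpha_r|^2+\langle M_r,q_r-\alpha_r\rangle\bigr)dr
\le\frac14\int_s^S\E|M_r|^2dr .
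\]
Let Cov denote the sum of the covariances of corresponding coordinates. By
(\ref{means}), the left side of (\ref{key}) is at most
\[
-{\rm Cov}(Y(s),\alpha_s)+{\rm Cov}(Y(s),\alpha_S)
+\frac14\int_s^S\E|M_r|^2dr .
\]
The first term equals $n/2-\frac12\dot\sigma_s{\rm Cov}(Z,Z)\le n/2$. The
second is a positive multiple of
$\sum_j\langle y_j,e^{|\zeta_s|\mathcal L}\mathcal Ly_j\rangle_{L^2(g)}$, and
so is nonpositive. For the third we use
$M_r=\sigma_S^{-1/2}(e^{|\zeta_r|\mathcal L}\beta)(Z(\zeta_r))$ and
$dr=\sigma_rd\zeta_r\le\sigma_Sd\zeta_r$. The spectral theorem gives
\[
\int_s^S\E|M_r|^2dr\le\sum_j\int_0^\infty
\|e^{\zeta\mathcal L}\mathcal Ly_j\|_{L^2(g)}^2d\zeta
=-\frac12\sum_j\langle y_j,\mathcal Ly_j\rangle_{L^2(g)}=\frac n4 .
\]
The total is at most $n/2+n/16$, and (\ref{key}) is proved.

By (\ref{ode}), the vector subtracted from $q$ in (\ref{key}) is the velocity
of $\sqrt{v(t)}\gamma$. It\^o's formula then shows that the drift of
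$|X(t)-\sqrt{v(t)}\gamma|^2$ is at most $9n/8+n$. Localization and Fatou's
lemma give the first bound in (\ref{main1}).

Next, (\ref{ode}) implies $0<\dot v\le1$ and $2v\dot v=\tau(1-\dot v^2)$, so
that $v^2\le\int_0^t\tau\le v^2+Tv$. Since
$0\le\int_0^t\tau-\theta t/2\le T^2/8$, the second bound in (\ref{main1})
follows. We also get $v^2+Tv\ge Tt/2$, and hence
$v\ge\min(t/4,\sqrt{Tt}/2)$. Therefore
\[
\E\,d_2\bigl(\mu[X(t)/\sqrt{nv}],\mu[\gamma/\sqrt n]\bigr)^2
\le\frac{17\,t}{8nv}\le\frac{17}8
\max\Bigl(\frac4n,\;2\sqrt{\frac t{n^2T}}\Bigr).
\]
Wigner's theorem, with convergence of second moments, states that
$\mu[Z/\sqrt n]\Rightarrow\mu_{\rm sc}$ \cite{AGZ}. Jensen's inequality for
the quantile functions gives $d_2(\mu[\gamma/\sqrt n],\mu_{\rm sc})\to0$. This
proves Theorem 1.

\medskip
{\it Proof of Theorem 2.}
We construct a time-periodic process that is held at a prescribed profile by a
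weak extra force, and we identify this force. Comparison with $X$ then gives
the inequalities that characterize the limit of (\ref{jko}). This last step is
in the spirit of nonlinear semigroup theory \cite{CL71}.

{\it Step 1. The equation of state.}
For the moment fix $T$ and $\Delta$, and let $\theta=2T-\Delta$. We regard
nonintersecting paths as hard rods with random shapes, and use Takahashi's
constant-pressure method \cite{Tak42}. Let $\omega_1,\omega_2,\dots$ be
independent copies of the path $B_1(r)-[B_1(T-\Delta)+B_1(T)]/2$,
$0\le r\le\theta$. For $p_j\ge0$ put
\[
D_j=\max_r\,[\omega_j(r)-\omega_{j+1}(r)]\ge0,\qquad
\Lambda(p_1,\dots,p_{k-1})=\E\exp\Bigl(-\sum_{j<k}p_jD_j\Bigr).
\]
Write $\Lambda_k(p)$ when all $p_j=p$. Write $\Lambda_k^\circ(p)$ for the ring
version, in which $\omega_{k+1}=\omega_1$ and the sum has $k$ terms. The
constants below are uniform as long as $\theta$ and the $p_j$ are bounded.

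Deleting one term $p_jD_j$ changes the logarithm of any of these expectations
by $O(1)$. To see this, replace $\omega_j$ and $\omega_{j+1}$ by zero in the
exponents with and without that term. Each exponent changes by at most
$C(\|\omega_j\|_\infty+\|\omega_{j+1}\|_\infty)$, a variable with Gaussian
tails. The two new exponents coincide and are independent of this variable,
which proves the claim. Thus $\log\Lambda_k(p)$ is additive in $k$ up to a
bounded error, and there is a number $\lambda(p)$ with
\begin{equation}
\log\Lambda_k(p)=k\log\lambda(p)+O(1),\qquad
\log\Lambda_k^\circ(p)=k\log\lambda(p)+O(1).
\label{lam}
\end{equation}
The function $\lambda$ is nonincreasing, and $e^{-Cp}\le\lambda(p)\le1$ by
Jensen's inequality.

To compute $\lambda$, place $k$ Brownian particles on a circle of length $L$.
Let $\mathcal Z_k(L)$ be the integral over $0\le x_1<\cdots<x_k<L$ of the
probability of no collision until time $\theta$. The ring sum
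$\Sigma=\sum_{j=1}^kD_j$ does not change when a constant is added to each
path. Marking one particle and integrating over the gaps, we get
$k\mathcal Z_k(L)=L\,\E(L-\Sigma)_+^{k-1}/(k-1)!$. Hence
$\Xi_L(z)=1+\sum_{k=2,4,\dots}z^k\mathcal Z_k(L)$ satisfies, for $p,z>0$,
\begin{equation}
\int_0^\infty e^{-pL}\,[\Xi_L(z)-1]\,\frac{dL}L
=\sum_{k=2,4,\dots}\frac1k\Bigl(\frac zp\Bigr)^k\Lambda_k^\circ(p).
\label{lap}
\end{equation}

For even $k$, the transition density of the unlabeled particles killed at
collision is the determinant of the antiperiodic heat kernel \cite{LW16}. That
kernel is
$\sum_\kappa e^{-\theta\kappa^2/2}e_\kappa(x)\overline{e_\kappa(y)}$, where
$e_\kappa(x)=L^{-1/2}e^{i\kappa x}$ and $\kappa$ runs over the odd multiples
of $\pi/L$. The Cauchy-Binet formula gives
\[
\mathcal Z_k(L)=\sum_{|I|=k}e^{-\theta\sum_{\kappa\in I}\kappa^2/2}\,
\Bigl|\int_{0\le x_1<\cdots<x_k<L}
\det[e_\kappa(x_j)]_{\kappa\in I,\,j\le k}\,dx\Bigr|^2 .
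\]
By de Bruijn's formula \cite{dB55}, the inner integral is the Pfaffian,
indexed by $I$, of
\[
\int_0^L\!\!\int_0^L{\rm sgn}(y-x)\,e_\kappa(x)e_{\kappa'}(y)\,dx\,dy
=\frac2{i\kappa}\,{\bf 1}\{\kappa'=-\kappa\}.
\]
Only the sets with $I=-I$ contribute, and we obtain
\[
\Xi_L(z)=\prod_{\kappa=\pi/L,\,3\pi/L,\dots}
\Bigl(1+\frac{4z^2}{\kappa^2}e^{-\theta\kappa^2}\Bigr).
\]
Such pairing of fermions is familiar from free boundary states \cite{BBNV}.
Taking Riemann sums, $L^{-1}\log\Xi_L(z)\to\Pi(z)$ as $L\to\infty$, while
$\Xi_L(z)\le e^{zL}$ controls small $L$. The left side of (\ref{lap}) is thus
finite for $p>\Pi(z)$ and infinite for $p<\Pi(z)$. By (\ref{lam}), the right
side is finite for $z<p/\lambda(p)$ and infinite for $z>p/\lambda(p)$.
Therefore $z(p)=p/\lambda(p)$ is the inverse function of $\Pi$, and
\begin{equation}
\ell(p)\equiv\frac{d}{dp}\log z(p)=\frac1\rho\qquad\mbox{when }p=P(\rho).
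\label{ell}
\end{equation}
In particular $\ell$ is decreasing, and $\ell(p)\le C/p$ for bounded $p$ by
(\ref{asym}). Since $\lambda$ is nonincreasing we also have $\ell(p)\ge1/p$,
that is, $P(\rho)\ge\rho$.

We have shown that $\lambda$ depends only on $(\theta,p)$, and continuously.
From now on $\lambda$, $z$ and $\ell$ refer to the limiting value $\theta$ in
Theorem 2. For bounded, piecewise continuous $p(u)\ge0$,
\begin{equation}
\frac1n\log\Lambda\bigl(p(\tfrac1n),\dots,p(\tfrac{n-1}n)\bigr)
\longrightarrow\int_0^1\log\lambda(p(u))\,du .
\label{free}
\end{equation}
Indeed, $\Lambda$ is monotone in each argument, so we can bound $p$ by step
functions, delete the terms at their jumps, and apply (\ref{lam}).

{\it Step 2. A periodic process with a prescribed profile.}
Write $\|\cdot\|$ for the norm of $L^2(0,1)$. For $x\in\mathbb{R}^n$ let
$\hat x(u)=x_{\lceil nu\rceil}/n$, so that $\|\hat x\|^2=|x|^2/n^3$. For
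ordered $x$ this is the quantile function of $\mu[x/n]$. Call a pair $(m,a)$
of $L^2$ functions {\it admissible} if $a$ is a difference of two
nondecreasing $L^2$ functions and
\begin{equation}
p(u)\equiv-2\int_0^ua>0\quad(0<u<1),\qquad p(1)=0,\qquad
m\in C^1(0,1),\quad m'=\ell(p).
\label{adm}
\end{equation}
Fix such a pair. Until the end of Step 4, assume also that $p(u)\ge cu(1-u)$
for some $c>0$. Put $p_j=p(j/n)$ and $b_j=\int_{(j-1)/n}^{j/n}a$. Then
$2\langle b,y\rangle=\sum_{j<n}p_j(y_{j+1}-y_j)$, and the function
\[
\varphi(y)=\N(T-\Delta,y)\,e^{-\langle b,y\rangle}
\]
is bounded and log-concave on $W$ and depends only on the gaps
$y_{j+1}-y_j$.

Let $Y$ now denote the process that runs as this $\varphi$-process during each
interval $[k\Delta,(k+1)\Delta]$. Its center of mass has no drift, and we
start it at $n\int_0^1m$. We start its gaps from the density $\nu_0$, where
\[
\nu_r\propto Q_r\varphi\;Q_{\Delta-r}\varphi,\qquad0\le r\le\Delta .
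\]
The next paragraph shows that these functions of the gaps are normalizable.
Since $f$ is symmetric and $\nu_\Delta=\nu_0$, the gaps of $Y(k\Delta+r)$ have
the density $\nu_r$ for every $k$. We claim that $\eta_t=\widehat{Y(n^2t)}$
satisfies
\begin{equation}
\E\|\eta_t-m\|^2\to0\qquad\mbox{uniformly for bounded }t .
\label{lln}
\end{equation}

Take $n$ Brownian paths on $[0,2T-\Delta]$, with Lebesgue measure for their
initial gaps. Let $\bar y_j$ be the average of the values of the $j$th path at
times $T-\Delta$ and $T$, and write the path as $\bar y_j+\omega_j$. Give
nonintersecting configurations the weight $e^{-2\langle b,\bar y\rangle}$, and
the others weight zero. By the Markov property and the symmetry of $f$, the
gaps at time $T-\Delta+r$ have the weight $Q_r\varphi\,Q_{\Delta-r}\varphi$.
On the other hand, nonintersection means $\bar y_{j+1}-\bar y_j>D_j$ for all
$j$. So the total mass is $\Lambda(p_1,\dots,p_{n-1})/\prod p_j$, and after
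normalization
\[
\bar y_{j+1}-\bar y_j=D_j+\mathcal E_j/p_j .
\]
Here the $\mathcal E_j$ are standard exponential variables. The shapes
$\omega_j$ have the joint density $e^{-\sum p_jD_j}/\Lambda\le e^{Cn}$ with
respect to their original law.

It follows that $\E\exp(c'\sum\|\omega_j\|_\infty^2)\le e^{C'n}$ for a small
$c'>0$. By Jensen's inequality, every moment of
$n^{-1}\sum\|\omega_j\|_\infty^2$ is bounded in $n$. The shapes therefore
contribute only $O(n^{-2})$ to the squared norm in (\ref{lln}), and it remains
to study $\bar y$.

For $0<u<u'<1$ let $H=\bar y_{\lceil nu'\rceil}-\bar y_{\lceil nu\rceil}$. For
small $|s|$, $\E e^{-sH}$ is a ratio of two total masses, and (\ref{free})
gives
\[
\frac1n\log\E e^{-sH}\to-\int_u^{u'}[\log z(p+s)-\log z(p)] .
\]
The limit is differentiable at $s=0$. By the exponential Chebyshev inequality,
$H/n\to\int_u^{u'}\ell(p)=m(u')-m(u)$ in probability. The moment bound on the
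shapes and the lower bound on $p$ show that
\[
\bigl(\E|\hat{\bar y}(u)-\hat{\bar y}(\tfrac12)|^4\bigr)^{1/4}
\le C\bigl(1+|\log[u(1-u)]|\bigr).
\]
By uniform integrability and dominated convergence,
$\E\|\hat{\bar y}-\hat{\bar y}(\frac12)-m+m(\frac12)\|^2\to0$. This determines
$\eta_t$ up to an additive constant. Finally, $\int_0^1\eta_t$ has mean
$\int_0^1m$ and variance $t/n$, and (\ref{lln}) follows.

{\it Step 3. The force that holds the profile.}
For $0\le r\le\Delta$ we have
\begin{equation}
Q_{\Delta-r}\varphi(y)=\N(T-r,y)\,e^{G_r(y)-\langle b,y\rangle},\qquad
G_r(y)=\log\E\bigl[e^{-\langle b,X(\Delta)-y\rangle}\bigm|X(r)=y\bigr].
\label{G}
\end{equation}
The function $G_r$ depends only on the gaps, and the drift of $Y$ at time $r$
is $q(T-r,\cdot)-b+\nabla G_r$. We show that the last term is negligible.
Write $b=b^+-b^-$ according to the decomposition of $a$. Then
$b^\pm\in\overline W$ and $\epsilon\equiv|b^+|+|b^-|=O(n^{-1/2})$. The claim
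is that, uniformly in $r$,
\begin{equation}
\E|\nabla G_r(Y(r))|^2=O(\epsilon^3).
\label{resp}
\end{equation}

Since $X(\Delta)$ is a 1-Lipschitz function of $X(r)$, the function
$G_r(y)-\langle b,y\rangle$ is $|b|$-Lipschitz. Thus
\begin{equation}
|\nabla G_r-b|\le|b|,\qquad\mbox{that is,}\qquad
|\nabla G_r|^2\le2\langle b,\nabla G_r\rangle .
\label{lip}
\end{equation}
Applying this Lipschitz bound and (\ref{cone}) to both factors of $\nu_r$, and
setting $\nu_r=0$ outside $W$, we get
\begin{equation}
\nu_r(y-w)\le e^{2\epsilon|w|}\,\nu_r(y)\qquad(w\in\overline W).
\label{shift}
\end{equation}
In particular, the gaps of $Y(r)$ and of $Y(r)+w$ are within
$2\epsilon|w|$ in total variation.

Next we bound $G_r$ itself. Given the position $y$ at time $r$, the law of $Y$
on $[r,\Delta]$ has the density
$\exp[-\langle b,X(\Delta)-y\rangle-G_r(y)]$ with respect to that of $X$. By
Girsanov's theorem and (\ref{lip}), its relative entropy lies between $0$ and
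$\Delta\epsilon^2/2$. Hence
\[
|G_r(y)|\le\bigl|\E[\langle b,Y(\Delta)-y\rangle\,|\,Y(r)=y]\bigr|
+\Delta\epsilon^2/2 .
\]
Put $\tilde b=b^++b^-$ and
$J=\int_0^\Delta\langle\tilde b,q(T-r,Y(r))\rangle\,dr$. By (\ref{cone}),
$|\langle b,q\rangle|\le\langle\tilde b,q\rangle$. Inserting the drift of $Y$
in the last display gives $\E|G_r(Y(r))|\le\E J+\frac32\Delta\epsilon^2$.
Periodicity gives $\E\langle\tilde b,Y(\Delta)-Y(0)\rangle=0$, so
$\E J\le\Delta\epsilon^2$ by (\ref{lip}). Therefore
$\E|G_r(Y(r))|=O(\epsilon^2)$.

Now take $w=b^\pm/\epsilon$, so that $|w|\le1$, in the identity
\[
\E[G_r(Y(r)+w)-G_r(Y(r))]=\int_0^1\E\langle w,\nabla G_r(Y(r)+sw)\rangle\,ds .
\]
The left side is $O(\epsilon^2)$, by (\ref{shift}) and the bound just proved.
On the right side $|\nabla G_r|\le2\epsilon$, so the total variation bound
allows us to drop $sw$ at a cost $O(\epsilon^2)$. We conclude that
$\E\langle b^\pm,\nabla G_r(Y(r))\rangle=O(\epsilon^3)$, and (\ref{lip}) gives
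(\ref{resp}).

{\it Step 4. Comparison.}
Drive $X$ and $Y$ by the same noise, and let $\xi_t=\widehat{X(n^2t)}$. For
$n^2t=k\Delta+r$, let $\chi_t$ be the step function on $(0,1)$ whose values
are the coordinates of $n[b-\nabla G_r(Y(n^2t))]$. The numbers $nb_j$ are
local averages of $a$. So (\ref{lip}) gives $\|\chi_t\|\le\|a\|$, and
(\ref{resp}) gives $\sup_t\E\|\chi_t-a\|^2\to0$, because $n\epsilon^3\to0$. By
(\ref{mon}), for almost every $t$ and any $\delta>0$,
\begin{equation}
\frac d{dt}\|\xi_t-\eta_t\|^2\le2\langle\xi_t-\eta_t,\chi_t\rangle
\le\frac1\delta\bigl(\|\xi_t-\eta_t+\delta\chi_t\|^2-\|\xi_t-\eta_t\|^2\bigr).
\label{diff}
\end{equation}
Let $m_0$ be the quantile function of $\rho_0$, and define
$\Phi(t,\psi)=\limsup_n\E\|\xi_t-\psi\|^2$ for $\psi\in L^2(0,1)$. The first
inequality in (\ref{diff}) gives
$\|\xi_t-\eta_t\|\le\|\xi_0-\eta_0\|+t\|a\|$. With (\ref{lln}), this shows
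that $\E\|\xi_t\|^2$ is bounded uniformly in $n$ for bounded $t$, and that
\begin{equation}
\Phi(t,m)^{1/2}\le\|m_0-m\|+t\|a\| .
\label{c1}
\end{equation}
Integrating the whole of (\ref{diff}), and using (\ref{lln}) and Fatou's
lemma, we obtain
\begin{equation}
\Phi(t,m)\le e^{-t/\delta}\|m_0-m\|^2
+\int_0^t\frac{e^{-r/\delta}}\delta\,\Phi(t-r,m-\delta a)\,dr .
\label{c2}
\end{equation}

We now remove the extra assumption on $p$. Given any admissible pair, replace
$p$ by $p+cu(1-u)$ and $a$ by $a+c(u-\frac12)$, and keep $m(\frac12)$. Since
$\ell$ is decreasing, this does not increase $|m(u)-m(\frac12)|$. The new
pairs are thus admissible and tend to $(m,a)$ in $L^2$ as $c\to0$. As
$\Phi^{1/2}$ is 1-Lipschitz in its second argument, (\ref{c1}) and (\ref{c2})
hold for all admissible pairs.

{\it Step 5. Identification of the limit.}
Let $m_i$ be the quantile function of $\rho^{(i)}$ in (\ref{jko}), and put
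$a_i=(m_i-m_{i-1})/\delta$. We check that $(m_i,a_i)$ is admissible for
$i\ge1$. Clearly $a_i$ is a difference of nondecreasing $L^2$ functions. Let
$F$ be the distribution function of $\rho=\rho^{(i)}$. The Euler-Lagrange
equation of (\ref{jko}) (see \cite{AGS}, Lemma 10.1.2 and Theorem 10.4.6)
states that $P(\rho)\in W^{1,1}(\mathbb{R})$ and
\[
\tfrac12\,\partial_xP(\rho)=\rho(x)\,[m_{i-1}(F(x))-x]/\delta .
\]
Integration gives $P(\rho(x))=p(F(x))$ with $p(u)=-2\int_0^ua_i$. So $p\ge0$
and $p(1)=0$. The function $p$ is locally Lipschitz on $(0,1)$, and
$0\le F'=\rho\le P(\rho)=p(F)$. If $p$ vanished at some $u_0\in(0,1)$,
Gronwall's lemma would force $F\equiv u_0$, which is absurd. Hence $p>0$ on
$(0,1)$, and $m_i'=1/\rho(m_i)=\ell(p)$ by (\ref{ell}).

By (\ref{c1}), $\Phi(r,m_0)^{1/2}\le2\|m_0-m_1\|+r\|a_1\|$. Letting $r\to0$
and then $\delta\to0$ shows that $\Phi(r,m_0)\to0$ as $r\to0$.

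Finally fix $t$ and take $\delta=t/k$. Since $m_i-\delta a_i=m_{i-1}$, we can
iterate (\ref{c2}) $k$ times. For a Poisson process of rate $1/\delta$, let
$N$ be the number of points in $[0,t]$ and $\Gamma$ the $k$th point. The
result of the iteration is
\[
\Phi(t,m_k)\le\E\bigl[\|m_0-m_{k-N}\|^2;\,N<k\bigr]
+\E\bigl[\Phi(t-\Gamma,m_0);\,\Gamma\le t\bigr].
\]
As $k\to\infty$, both $(k-N)\delta$ and $t-\Gamma$ tend to zero in
probability. Both integrands are bounded and tend to zero in probability, the
first by the uniform convergence of the scheme and the second by the preceding
paragraph. Since $m_k$ converges to the quantile function of $\rho_t$,
Theorem 2 is proved.

\medskip
{\it Proof of Theorem 3.}
Let $R=B+K$ be Brownian motion from the origin, normally reflected in
$\overline W$ and driven by the same noise as $X$ \cite{Tan79}. It has the law
of $n$ independent Brownian motions arranged in increasing order, and
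$\langle x-R,dK\rangle\ge0$ for $x\in\overline W$. Fix $A>0$ and put
$w_j=jA\sqrt T$. Particles started from $w$ cannot collide if each stays
within $A\sqrt T/2$ of its starting point. So $\N(T,w)\ge e^{-nC_A}$, where
$C_A\to0$ as $A\to\infty$. By concavity of $\log\N$ and (\ref{cone}),
\[
\langle X-R-w,\,q(\tau,X)\rangle\le\log\N(\tau,X)-\log\N(\tau,R+w)\le nC_A .
\]
Hence $\frac12d|X-R-w|^2\le nC_A\,dt+\langle w,dK\rangle$. Since
$\E\langle w,K(t)\rangle=\E\langle w,R(t)\rangle\le|w|\sqrt{nt}$, we get
\[
\E|X(t)-R(t)-w|^2\le|w|^2+2|w|\sqrt{nt}+2C_A\,nt .
\]
If $t/(n^2T)\to\infty$, then $|w|^2\le A^2Tn^3=o(nt)$. Letting $n\to\infty$
and then $A\to\infty$ gives $\E|X(t)-R(t)|^2=o(nt)$. The Gaussian limit now
follows from the law of large numbers for $\mu[R(t)/\sqrt t]$.

In the second assertion, sufficiency is Theorem 1. For necessity, suppose that
$t/(n^2T)$ is bounded away from zero along a subsequence. By Brownian scaling
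we may take $t=n^2$. Then $T$ is bounded, and we may assume that $2T-\Delta$
converges. If the limit is zero, $\mu[X(t)/n]$ tends to the Gaussian law.
Otherwise, by Theorem 2, it tends to $\rho_1$, the solution at time $1$
started from a point mass.

This $\rho_1$ has unbounded support. To see it, fix $y$ and let
$\psi(r,x)=\E(x+B_1(t-r)-ny)_+$, which is convex in $x$. The vector
$(\partial_x\psi(r,X_j))_j$ lies in $\overline W$, so
$\sum_j\psi(r,X_j(r))$ is a submartingale by It\^o's formula and
(\ref{cone}). In the limit,
\[
\int(x-y)_+\,\rho_1(dx)\ge\E(B_1(1)-y)_+>0\qquad\mbox{for every }y .
\]
In both cases, then, $\mu[X(t)/n]$ has a limit of unbounded support. If also
$\mu[X(t)/L_n]\Rightarrow\mu_{\rm sc}$, comparison of second moments would
make $L_n/n$ converge in $(0,\infty)$, and that limit would be a dilated
semicircle. This contradiction proves Theorem 3.

\medskip
To summarize, $n$ vicious walkers that start together and look a time $T$
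ahead keep the semicircle law precisely as long as $t\ll n^2T$. On the time
scale $n^2T$ they behave as a gas with the local pressure (\ref{eos}), which
depends only on their mean foresight. All our results concern the macroscopic
profile. We have not determined the local statistics or the motion of the
outermost walker. It would be interesting to know whether, for $\Delta=T$ and
$t\ll n^2T$, the local statistics return to those of the GOE at every renewal.

\end{document}
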